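# ADAPTIVE SECOND-ORDER STOCHASTIC OPTIMIZATION IN EVERY NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The global rate of a Newton-type method depends on the norm in which the Hessian is Lipschitz, and this norm is rarely known. We study convex minimization under an arbitrary norm, over any domain given by $m$ centered convex quadratic constraints. Boxes, balls and symmetric polytopes are examples. First, we determine the minimax complexity, up to logarithmic factors, for every norm and in every dimension. It is the least $n$ with $Mf_n^3\le\varepsilon n^2$, where $M$ is the Lipschitz constant and $f_n$ is a shattering margin. Second, we give a stochastic Newton method with one multiplicative learning rate per constraint, which is told neither the norm, nor $M$, nor the noise levels. Up to logarithms, it attains every rate $T^{-a}$ with $a\le7/2$ that is attainable by a method that knows the norm. It adapts in the same way to Hessian error and gradient noise, each measured in its own unknown norm. Finally, on some problems it needs $O(\log d)$ oracle calls, while every deterministic rotation-equivariant method needs $\Omega(d^{1/4})$.

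## 1 INTRODUCTION

We consider the problem

$$\min_{x\in X}F(x)=\mathbb E[f(x,\xi)],\tag{1}$$

where $F$ is convex, $X\subset\mathbb R^d$ is compact and convex, and the gradient and Hessian are available through estimates $g_k$ and $H_k$. A stochastic Newton method moves along $-H_k^{-1}g_k$. Its global behavior depends on how that step is damped.

The paper *Adaptive Second-Order Stochastic Optimization* (Anonymous; ASSO below) asks how to set this learning rate automatically. It proposes, in essence,

$$x_{k+1}=x_k-\eta\,\Lambda_kH_k^{-1}g_k,\tag{2}$$

with an Adam-like positive diagonal matrix $\Lambda_k$, together with momentum and variance reduction. The direction in (2) can be an ascent direction even with exact derivatives. An example is $g=(1,1)$, $H^{-1}=\left(\begin{smallmatrix}1&-2\\-2&5\end{smallmatrix}\right)$ and $\Lambda=\mathrm{diag}(4,1)$. Also, the step from (49) to (50) in ASSO drops nonnegative terms from an upper bound, so we do not use its theorems.

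The question behind (2) remains: what can coordinate-wise learning rates add to a method that already sees the Hessian? Our answer is that they can replace knowledge of the norm in which the Newton model is accurate.

### 1.1 RELATED WORK

**Adaptive Learning Rates.** Coordinate-wise rates go back to Duchi et al. (2011) and McMahan & Streeter (2010). Ene et al. (2021) update them multiplicatively from the movement of the iterates. We borrow that form of update and analyze it by the usual multiplicative-weights potential (Arora et al., 2012). First-order adaptation to a finite list of norms is studied in *The Radiant Dissent of Gradient Descent Methods* (2026).

**Euclidean Second-Order Methods.** The optimal rate with exact derivatives is $T^{-7/2}$ (Monteiro & Svaiter, 2013; Arjevani et al., 2019; Kovalev & Gasnikov, 2022; Carmon et al., 2022). With gradient noise $\sigma$ and Hessian error $\tau$, Extra-Newton (Antonakopoulos et al., 2022) adaptively attains $\sigma T^{-1/2}+\tau T^{-3/2}+MT^{-3}$. Agafonov et al. (2024) obtain $\tau T^{-2}$ with tuned parameters. Optimal Euclidean rates were recently reached with inexact Hessians (Chen et al., 2026) and with stochastic gradients (Agafonov et al., 2026). We claim no new Euclidean exponent. Our first method uses the extragradient template of Extra-Newton and the momentum damping of Carmon et al. (2022).

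**General Norms.** The contracting Newton method of Doikov & Nesterov (2023) needs no norm and has rate $T^{-2}$. The closest work is Contreras et al. (2024); see also Adil et al. (2024). They obtain the rate $T^{-2-3/p}$ for a known $\ell_p$ norm with $p\ge2$, using exact derivatives and measuring distance in the same norm. They also prove lower bounds in general norms from orthogonal families of functionals in high dimension. Our hard instances are smoothed maxima, like theirs and those of Guzmán & Nemirovski (2015). The link between shattering and the complexity of nonsmooth optimization is due to Srebro & Sridharan (2012).

### 1.2 MAIN CONTRIBUTIONS

(1) We give a stochastic Newton method with multiplicative learning rates, SN-MLR, whose guarantee holds for all norms simultaneously (Theorem 1). With restarts and exact gradients, it converges linearly in the strongly convex (SC) and convex Polyak-Łojasiewicz (PŁ) cases (Theorem 2).

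(2) We characterize the complexity of second-order convex optimization on our domains for every norm and dimension (Theorem 3). The norm need not be uniformly convex or related to the domain.

(3) We show that, for every norm, SN-MLR matches the best method that knows the norm, at all rates up to $T^{-7/2}$ (Theorem 4). We also separate it from all deterministic rotation-equivariant methods (Theorem 5).

## 2 PRELIMINARIES

### 2.1 BASIC NOTATIONS

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$. The letters $c,C$ denote positive absolute constants. Fix matrices $A_1,\dots,A_m$ whose kernels intersect trivially, and set

$$\|x\|_B=\max_i|A_ix|,\qquad B=\{x:\|x\|_B\le1\},\qquad\ell=\log_2(2m).$$

The box $[-1,1]^d$ corresponds to $A_ix=x_i$. We assume $X\subseteq B$, fix a minimizer $x_*$ of (1), and put $F_*=F(x_*)$. For $D\in\mathbb R_+^m$, let $\|h\|_D^2=\sum_iD^i|A_ih|^2$.

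An oracle is *local* if its answer at $x$ depends only on $F$ in an arbitrarily small neighborhood of $x$. It may return derivatives of all orders.

### 2.2 TWO MEASURES OF A NORM

The *movement scale* of a norm $\|\cdot\|$ is

$$\rho_K=\max\Big\{\min_{k\le K}\|h_k\|\ :\ \sum_{k=1}^K|A_ih_k|^2\le1\text{ for all }i\Big\}.$$

Its *shattering margin* $f_n$ is the largest $t\ge0$ for which there are $\xi_1,\dots,\xi_n$ with $\|\xi_k\|_*\le1$ such that

$$\forall\,\omega\in\{\pm1\}^n\ \ \exists\,x\in B:\quad\omega_k\langle\xi_k,x\rangle\ge t\ \text{ for all }k.$$

Both sequences are nonincreasing, and $f_1=\rho_1=\max_B\|x\|$. We have $f_n\le\rho_n$ (Lemma 1), and $f_n=0$ for $n>d$.

**Example.** On the box, let $\|h\|^p=\sum_iw_i|h_i|^p$ with $p\ge2$ and $\sum_iw_i=1$. Admissible vectors satisfy $\sum_k\|h_k\|^p\le1$, so $\rho_K\le K^{-1/p}$. For equal weights, disjoint groups of coordinates give $f_n\ge(2n)^{-1/p}$ when $n\le d$.

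### 2.3 ASSUMPTIONS

Let $\|\cdot\|,\|\cdot\|',\|\cdot\|''$ be any three norms, with movement scales $\rho_K,\rho'_K,\rho''_K$.

**Assumption 1.** *$F$ is convex and differentiable near $X$, and the oracles satisfy the following.*

*(a) (**Gradient**) Conditionally on the past, a call at $x$ returns $g$ with mean $\nabla F(x)$ and $\mathbb E(\|g-\nabla F(x)\|''_*)^2\le\sigma^2$.*

*(b) (**Curvature**) A call at $y$ returns $H\succeq0$. For some random $\hat\tau\ge0$ with $\mathbb E\hat\tau\le\tau$, all $p\in X$ and all $v\in\mathbb R^d$,*

$$\langle\nabla F(p)-\nabla F(y)-H(p-y),v\rangle\le\tfrac M2\|p-y\|^2\|v\|+\hat\tau\|p-y\|'\|v\|'.\tag{3}$$

We call the Hessian *$M$-Lipschitz* if $|(\nabla^2F(x)-\nabla^2F(y))[h,v]|\le M\|x-y\|\|h\|\|v\|$. In that case (3) holds with $\hat\tau$ equal to the norm of $H-\nabla^2F(y)$ as a bilinear form in $\|\cdot\|'$. Thus $H$ may be a subsampled Hessian or a biased quasi-Newton matrix. If the gradient is $\tau$-Lipschitz in $\|\cdot\|'$, then (3) holds with $H=0$ and $M=0$.

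## 3 STOCHASTIC NEWTON ALGORITHM WITH MULTIPLICATIVE LEARNING RATES

### 3.1 SN-MLR

---
**Algorithm 1** SN-MLR

**Require:** $x\in X$, a positive bound $\Delta\ge F(x)-F_*$, outer loop size $S$, inner loop size $K\ge24$. Put $\theta=24/K$.

**For** $s=1,\dots,S$: set $\varepsilon_s=2^{-s-1}\Delta$, $z=x$, $P^i=K\varepsilon_s/(96m)$ and $U^i=0$. Then repeat steps 1–5 $K$ times.

1. Set $D=P+U$ and $y=(1-\theta)x+\theta z$. Draw $g$ and $H$ at $y$.
2. Define
$$u(\gamma)=\arg\min_{u\in X}\ \gamma\Big[\langle g,u-z\rangle+\tfrac\theta2\langle H(u-z),u-z\rangle\Big]+\tfrac12\|u-z\|_D^2.$$
Take the least $\gamma\in(0,1]$ with $\|u(\gamma)-z\|_D^2=\varepsilon_s$, or $\gamma=1$ if there is none. Set $u=u(\gamma)$, $h=u-z$ and $p=y+\theta h$.
3. Draw $g'$ at $p$ and set $e=g'-g-\theta Hh$. Let $v$ maximize $\langle e,v\rangle$ subject to $\|v\|_B\le2$ and $\|v\|_D^2\le\varepsilon_s$.
4. If $\langle e,v\rangle\le\varepsilon_s/4$, **accept** the step:
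   - Draw a fresh $g''$ at $p$. Set $z^+=\arg\min_{w\in X}\gamma\langle g'',w\rangle+\frac12\|w-z\|_D^2$ and $q=u-z^+$.
   - Set $b=|\langle g''-g',q\rangle|$. If $b>\frac14\|q\|_D^2$, set $U^i\leftarrow U^i(1+|A_iq|^2/4)+b/m$ for all $i$.
   - Set $x\leftarrow(1-\gamma)x+\gamma p$ and $z\leftarrow z^+$.
5. Whether or not the step was accepted, set $P^i\leftarrow P^i\big(1+(|A_ih|^2+|A_iv|^2)/192\big)$ for all $i$.

**Return** $x$.

---

**Remark 1:**

(1) On the box, $1/D^i$ is the learning rate of coordinate $i$. The diagonal matrix is added to the Hessian, whereas (2) multiplies by it.

(2) The vector $v$ is the direction in which the Newton model was least accurate. Step 5 forces $\sum_k(|A_ih_k|^2+|A_iv_k|^2)=O(\ell)$ for every $i$. Hence, in any norm, most $h_k$ and $v_k$ have length $O(\sqrt\ell\rho_K)$. This is why no norm is needed as input.

(3) An iteration uses one Hessian and at most three gradients. The subproblems are convex and require no oracle calls. We assume they are solved exactly.

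### 3.2 CONVERGENCE ANALYSIS FOR SN-MLR

#### 3.2.1 CONVERGENCE PROPERTY ON THE CONVEX CASE

**Theorem 1.** *For every choice of norms and constants satisfying Assumption 1, the output of SN-MLR obeys*

$$\mathbb EF(x)-F_*\le2^{-S}\Delta+C\left[\ell^{3/2}\frac{M\rho_K^3}{K^2}+S\ell\,\frac{\tau(\rho_K')^2}{K}+S\sqrt{\ell\ln K}\;\sigma\rho''_K\right].\tag{4}$$

*Proof.* See Appendix B.1. □

A logarithmic number $S$ of stages suffices. Suppose that, on the box, $\|\cdot\|$ is a weighted $\ell_p$ norm and the other two norms are weighted $\ell_2$ norms, all of total weight one. Then $T=SK$ iterations give error

$$\tilde O\big(MT^{-2-3/p}+\tau T^{-2}+\sigma T^{-1/2}\big).$$

The method knows neither $p$ nor any of the three weight vectors.

#### 3.2.2 CONVERGENCE PROPERTY ON THE SC AND PŁ CASES

Consider a convex $F$ on $\mathbb R^d$ with a nonempty solution set $X_*$ and

$$F(x)-F_*\ge\tfrac\mu2\operatorname{dist}_\infty(x,X_*)^2.\tag{5}$$

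Euclidean strong convexity implies (5). So does the PŁ inequality $2\mu(F-F_*)\le|\nabla F|^2$ (Bolte et al., 2017).

**Theorem 2.** *Assume (5), and let Assumption 1 hold on $\mathbb R^d$ with $\hat\tau\le\tau$ and three weighted $\ell_2$ norms of total weight one. Let $\varepsilon<\Delta$, $R_0=\sqrt{2\Delta/\mu}$ and $J=\lceil\log_4(\Delta/\varepsilon)\rceil$. Restarting SN-MLR on shrinking boxes gives $F(x)-F_*\le\varepsilon$ with probability at least $0.9$ after*

$$O\Big(\ell^{3/7}(MR_0/\mu)^{2/7}+\big(1+\sqrt{\ell\tau/\mu}\big)J\Big)+\tilde O\big(\sigma^2/(\mu\varepsilon)\big)$$

*iterations. The restart schedule uses $\mu,M,\tau,\sigma$, but not the norms.*

*Proof.* See Appendix B.2. □

## 4 CUTTING NEWTON ALGORITHM WITH MULTIPLICATIVE LEARNING RATES

Some norms are large in only a few directions, and cutting planes handle such directions faster than (4) suggests. In this section $X=B$, the norm is known, and values and derivatives are exact. We assume that the Hessian is $M$-Lipschitz with $M>0$, and that $\max_BF-F_*\le\Delta$. For $0<\varepsilon<\Delta$, define

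$$n(\varepsilon)=\min\{n\ge1:Mf_n^3\le\varepsilon n^2\},\qquad L=\ln\big(2+\ell(\Delta+Mf_1^3)/\varepsilon\big).$$

### 4.1 CN-MLR

Fix positive weights $P$ and a matrix $\Xi$ with independent rows. For a compact convex $Q\subseteq B$, let

$$V_Q(\alpha)=\min\{\|w\|_P^2:w\in Q,\ \Xi w=\alpha\},$$

with minimizer $z_Q(\alpha)$, and with $V_Q(\alpha)=\infty$ if the set is empty. Define

$$\mathcal Z(Q)=\int e^{-V_Q(\alpha)}d\alpha,\qquad z(Q)=\frac1{\mathcal Z(Q)}\int z_Q(\alpha)e^{-V_Q(\alpha)}d\alpha.$$

If $\Xi$ has no rows, the integral is over a single point of mass one. The center $z(Q)\in Q$ acts as a center of gravity along the rows of $\Xi$ and as a projection along $\ker\Xi$.

---
**Algorithm 2** CN-MLR

**Require:** $x\in B$, the norm, $M$, $\Delta$, $\varepsilon$. For large absolute constants $C_1,C_2,C_3$, put

$$n=\lceil C_1\ell^{3/2}\rceil n(\varepsilon),\quad N=\lceil C_2nL\rceil,\quad t=(\varepsilon n^2/M)^{1/3},\quad\theta=1/(4n).$$

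**Initialize:** $P^i=N/m$, and $\Xi$ with no rows. Write $\mathcal K=\{h:\Xi h=0,\ \|h\|_P\le4,\ \|h\|_B\le2\}$.

**While** some $h\in\mathcal K$ has $\|h\|>t$: append to $\Xi$ a row $\xi$ with $\|\xi\|_*=1$ and $\langle\xi,h\rangle=\|h\|$, and set $P^i\leftarrow P^i(1+|A_ih|^2/4)$.

**For** $\eta=\Delta/6,\Delta/12,\dots$, ending with the first $\eta\le\varepsilon/3$: set $Q=B$. Repeat steps 1–3 $\lceil C_3NL\rceil$ times, stopping early if $\mathcal Z(Q)=0$.

1. Set $z=z(Q)$ and $y=(1-\theta)x+\theta z$.
2. Let $h$ minimize $\langle\nabla F(y),h\rangle+\frac\theta2\nabla^2F(y)[h,h]$ subject to $z+h\in B$, $\Xi h=0$ and $\|h\|_P\le4$. Set $u=z+h$ and $p=y+\theta h$.
3. If $F(p)\le F(x)-\theta\eta$, set $x\leftarrow p$. Otherwise **cut**: $Q\leftarrow\{w\in Q:\langle\nabla F(p),u-w\rangle\ge\eta\}$.

**Return** $x$.

---

**Remark 2:** CN-MLR establishes a bound on oracle calls. We do not claim that its initialization is computationally efficient for every norm.

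### 4.2 CONVERGENCE ANALYSIS FOR CN-MLR

**Theorem 3.** *For every $B$, every norm and every dimension, the complexity of reaching accuracy $\varepsilon$ is $n(\varepsilon)$ up to logarithmic factors:*

*(a) CN-MLR returns $x$ with $F(x)-F_*\le\varepsilon$ after $O(\ell^{3/2}L^3\,n(\varepsilon))$ oracle calls.*

*(b) If $\Delta\ge Mf_1^3$, every randomized method with a local oracle and worst-case expected error at most $\varepsilon$ needs at least $c\,n(\varepsilon)/\ln(2n(\varepsilon))-1$ calls.*

*Proof.* See Appendices C and D.1. □

In the equal-weight example of Section 2.2, $n(\varepsilon)$ has order $\min\{d,(M/\varepsilon)^{p/(2p+3)}\}$ for $\varepsilon\le M$.

## 5 OPTIMALITY OF THE ADAPTIVE LEARNING RATES

Let $X=B$. Consider randomized methods that know the norms and constants and make $T$ calls. We denote their minimax expected errors as follows:

- $\mathcal E(T)$ for convex functions with $M$-Lipschitz Hessian in $\|\cdot\|$, under a local oracle;
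- $\mathcal E'(T)$ for convex functions with $\tau$-Lipschitz gradient in $\|\cdot\|'$, under a local oracle;
- $\mathcal E''(T)$ for linear functions, under gradient oracles satisfying Assumption 1(a).

**Theorem 4.** *For every $B$, all norms and all $K\ge1$, with $\Lambda=C\ln^C(2mK)$,*

$$\frac{M\rho_K^3}{K^2}\le\Lambda\max_{1\le T\le K}\Big(\frac TK\Big)^{7/2}\mathcal E(T),\qquad\frac{\tau(\rho'_K)^2}{K}\le\Lambda\max_{1\le T\le K}\Big(\frac TK\Big)^{2}\mathcal E'(T),\qquad\sigma\rho''_K\le\Lambda\,\mathcal E''(K).$$

*Proof.* See Appendix D.2. □

In particular, suppose that methods designed for a given norm guarantee error $GT^{-a}$ for $T\le K$, where $a\le7/2$. Then the corresponding term of (4) is $\tilde O(GK^{-a})$.

Next, call a deterministic method on $\mathbb R^d$ with a local oracle *rotation-equivariant* if replacing $F$ by $F\circ O$, for orthogonal $O$, replaces each point $x_t$ it generates by $O^\top x_t$. Examples, all started at $0$, are Newton's method with scalar learning rates, cubic Newton and its accelerations, BFGS initialized at the identity, and full-matrix AdaGrad. Trial points of a line search count as generated points.

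**Theorem 5.** *For each $d\ge257$ there is a convex $F$ on $\mathbb R^d$ with a minimizer in $[-1,1]^d$ and $F(0)-F_*\le7$, whose Hessian is $O(\ln^2d)$-Lipschitz in a weighted $\ell_2$ norm of total weight one, such that:*

*(a) the first $\lfloor(d/257)^{1/4}\rfloor$ points of every rotation-equivariant method have error at least $1$;*

*(b) SN-MLR on the box, with exact derivatives, reaches error below $1$ in $O(\ln d)$ calls.*

*Proof.* See Appendix D.3. □

## 6 CONCLUSION

On domains given by $m$ centered convex quadratic constraints, shattering margins determine the complexity of second-order convex optimization in every norm. One multiplicative learning rate per constraint recovers all rates up to $T^{-7/2}$ without knowledge of the norm, and also adapts to noise. We have not determined whether faster rates can always be reached without knowing the norm. Our upper bounds carry powers of $\log m$, so they are weak for domains such as the $\ell_1$ ball.

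# A GEOMETRIC LEMMAS

**Lemma 1.** *(a) $\rho_j\le\lceil K/j\rceil^{1/2}\rho_K$ for $j\le K$.*

*(b) If $\sum_k|A_ih_k|^2\le\beta$ for all $i$, then the $j$th largest $\|h_k\|$ is at most $\sqrt\beta\rho_j$. If there are at most $K$ vectors, then $\sum_k\|h_k\|^2\le\beta K(2+\ln K)\rho_K^2$.*

*(c) $f_n\le\rho_n$.*

*Proof.* For (a), repeat each extremal vector $\lceil K/j\rceil$ times and scale by $\lceil K/j\rceil^{-1/2}$. For (b), apply the definition of $\rho_j$ to the $j$ longest vectors, and then sum using (a). For (c), let $x^\omega$ be the shattering points and put $h_k=\mathbb E[\omega_kx^\omega]$ for uniform $\omega$. Then $\|h_k\|\ge\langle\xi_k,h_k\rangle\ge f_n$, and Bessel's inequality gives $\sum_k|A_ih_k|^2\le1$. □

**Lemma 2.** *Let $\sum_k|A_ih_k|^2\le1$ for all $i$, and let $\omega_k\in[-1,1]$ be independent and symmetric. Then $Y=\sum_k\omega_kh_k$ satisfies $\mathbb E\|Y\|_B^2\le3\ell$.*

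*Proof.* For an independent standard Gaussian vector $G$,

$$\mathbb Ee^{|A_iY|^2/4}=\mathbb Ee^{\langle G,A_iY\rangle/\sqrt2}\le\mathbb Ee^{\sum_k\langle G,A_ih_k\rangle^2/4}\le\sqrt2.$$

The last step is Jensen's inequality with weights $|A_ih_k|^2$. Hence $\mathbb E\max_i|A_iY|^2\le4\ln(\sqrt2m)\le3\ell$. □

The next lemma is Theorem 1 of Mendelson & Vershynin (2003) in our notation. They allow shattering around any center. Since $B$ is symmetric and convex, replacing $x^\omega$ by $(x^\omega-x^{-\omega})/2$ moves the center to zero.

**Lemma 3.** *There are absolute constants $0<c_0\le1$ and $C_0$ with the following property. Let $\Xi$ have $N$ rows of dual norm at most one, let $0<r<f_1$, and let $\nu$ be the largest $n\le N$ with $f_n\ge c_0r$. Then $\Xi B$ can be covered by at most $(2f_1/r)^{C_0\nu}$ Euclidean balls of radius $r\sqrt N$.*

For independent uniform signs $\omega_k$, define

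$$W_K=\max_{\|\xi_k\|_*\le1}\mathbb E\max_{x\in B}\Big\langle\sum_{k\le K}\omega_k\xi_k,x\Big\rangle.$$

**Lemma 4.** $\displaystyle\frac{\rho_K}{\sqrt{6\ell}}\le\frac{W_K}K\le C\ln^{3/2}(2K)\max_{n\le K}\sqrt{\frac nK}\,f_n.$

*Proof.* Take extremal vectors $h_k$ and norming functionals $\xi_k$. Then

$$K\rho_K\le\mathbb E\Big\langle\sum_k\omega_k\xi_k,\sum_k\omega_kh_k\Big\rangle\le\sqrt2\,W_K\sqrt{3\ell}.$$

Here we used Cauchy–Schwarz, Lemma 2, and the Khintchine–Kahane inequality: the $L^2$ norm of a vector-valued Rademacher sum is at most $\sqrt2$ times its $L^1$ norm.

For the upper bound, let $\Gamma=\max_{n\le K}\sqrt nf_n\ge f_1$. In Lemma 3 with $N=K$ we have $\nu\le\Gamma^2/(c_0r)^2$. Dudley's entropy bound, truncated at $r=f_1/\sqrt K$, gives

$$\frac{W_K}K\le\frac{Cf_1}{\sqrt K}+\frac C{\sqrt K}\int_{f_1/\sqrt K}^{f_1}\frac\Gamma r\sqrt{\ln\frac{2f_1}r}\,dr\le\frac{C\Gamma\ln^{3/2}(2K)}{\sqrt K}.\qquad\square$$

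# B PROOFS FOR SN-MLR

Fix a stage and write $\varepsilon=\varepsilon_s$. Index its iterations by $k$, and let $\delta_k=F(x_k)-F_*$. Let $b_k$ be the value of $b$ if $U$ is updated at iteration $k$, and zero otherwise. Put $\bar b=\sum_kb_k$ and $\bar\sigma=\sqrt{\ell\ln K}\,\sigma\rho''_K$.

The map $u(\gamma)$ is continuous and $u(0)=z$. Therefore $\|h_k\|_{D_k}^2\le\varepsilon$, with equality if $\gamma_k<1$.

**Lemma 5.** *Throughout the stage, $\sum_iP^i\le K\varepsilon/48$ and $\sum_iU^i\le2\bar b$. Moreover, $\mathbb E\bar b\le CK\bar\sigma$ and*

$$\sum_k\big(|A_ih_k|^2+|A_iv_k|^2\big)\le192\,\ell\quad\text{for all }i.\tag{6}$$

*Proof.* The sum $\sum_iP^i$ starts at $K\varepsilon/96$ and grows by at most $2\varepsilon/192$ per iteration. So it stays at most $K\varepsilon/48$, and each $P^i$ grows by a factor of at most $2m$. Since $a\le\log_2(1+a)$ on $[0,1]$, this gives (6).

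An update of $U$ increases $\sum_iU^i$ by $\|q_k\|_U^2/4+b_k\le2b_k$, which gives the bound on $U$.

Suppose $\bar b>0$, and let $j$ be the first index with $\sum_{k\le j}b_k\ge\bar b/2$. After iteration $j$, every $U^i$ is at least $\bar b/(2m)$, so it grows by a further factor of at most $4m$. Hence $I=\{k\ge j:b_k>0\}$ satisfies

$$\sum_{k\in I}|A_iq_k|^2\le4+4\log_2(4m)\le12\ell.$$

By Cauchy–Schwarz and Lemma 1(b),

$$\bar b\le2\sum_{k\in I}b_k\le2\Big(\sum_{k\text{ accepted}}(\|g''_k-g'_k\|''_*)^2\Big)^{1/2}\sqrt{12\ell K(2+\ln K)}\,\rho''_K.$$

The sum in parentheses has expectation at most $4K\sigma^2$. □

Call the stage *successful* if at least $K/2$ of its steps are accepted.

**Lemma 6.** *There is a random variable $Z\ge0$ with $\mathbb EZ\le C\bar\sigma$ such that*

$$\delta_{K+1}\le\max\{2\varepsilon,\ \delta_1+\varepsilon-3\varepsilon\mathbf 1_{\rm successful}\}+Z.$$

*Proof.* Consider an accepted step and drop the index $k$. Since $p=(1-\theta)x+\theta u$, convexity gives, for every $w\in X$,

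$$F(p)\le(1-\theta)F(x)+\theta F(w)+\theta\langle\nabla F(p),u-w\rangle.\tag{7}$$

As $x_{k+1}=(1-\gamma)x+\gamma p$, it follows that

$$(\delta_{k+1}-\delta_k)/\theta\le-\gamma\delta_k+\gamma\langle\nabla F(p),u-x_*\rangle.$$

Put $T_k=\frac12\|z_k-x_*\|_{D_k}^2-\frac12\|z_{k+1}-x_*\|_{D_k}^2$. The optimality conditions for $z^+$ and $u$ give

$$\gamma\langle g'',z^+-x_*\rangle\le T_k-\tfrac12\|z^+-z\|_D^2,$$

$$\gamma\langle g+\theta Hh,q\rangle\le\tfrac12\|z^+-z\|_D^2-\tfrac12\|q\|_D^2-\tfrac12\|h\|_D^2.$$

Adding them, we obtain

$$\gamma\langle g'',u-x_*\rangle\le T_k-\tfrac12\|h\|_D^2-\tfrac12\|q\|_D^2+\gamma\langle e,q\rangle+\gamma\langle g''-g',q\rangle.$$

The vector $q/\max\{1,\|q\|_D/\sqrt\varepsilon\}$ is feasible in step 3. Acceptance therefore implies $\gamma\langle e,q\rangle\le\varepsilon/4+\|q\|_D^2/4$. Also, $\gamma\langle g''-g',q\rangle\le\|q\|_D^2/4+b_k$. With $\zeta_k=\gamma\langle\nabla F(p)-g'',u-x_*\rangle$, we get

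$$\frac{\delta_{k+1}-\delta_k}\theta\le\Big[\frac\varepsilon4-\gamma_k\delta_k-\frac12\|h_k\|_{D_k}^2\Big]+T_k+b_k+\zeta_k.\tag{8}$$

The bracket is always at most $\varepsilon/4$. It is at most $-\varepsilon/4$ when $\delta_k\ge\varepsilon/2$, because either $\gamma_k=1$ or $\|h_k\|^2_{D_k}=\varepsilon$. On rejected steps $\delta_{k+1}=\delta_k$ and $T_k=b_k=0$, and we set $\zeta_k=0$.

The weights $D_k^i$ are nondecreasing in $k$, and $|A_i(z_k-x_*)|\le2$. So for every $j$,

$$\sum_{k\ge j}T_k\le2\sum_iD_K^i\le\varepsilon/\theta+4\bar b.$$

Define $Z=\theta\big(5\bar b+2\max_j|\sum_{k\le j}\zeta_k|\big)$. Then $\theta\sum_{k\ge j}(T_k+b_k+\zeta_k)\le\varepsilon+Z$ for every $j$.

If $\delta_k\ge\varepsilon/2$ for all $k\le K$, sum (8) over the stage. On success the brackets contribute at most $-\theta(K/2)(\varepsilon/4)=-3\varepsilon$, and in any case they contribute at most zero. Otherwise, sum from the last $j\le K$ with $\delta_j<\varepsilon/2$. This gives $\delta_{K+1}\le\varepsilon/2+\varepsilon/4+\varepsilon+Z$.

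Finally, $g''$ is drawn after the acceptance decision, so the $\zeta_k$ are martingale differences. Their second moments are at most $4\sigma^2(\rho_1'')^2\le4K\sigma^2(\rho''_K)^2$. Doob's inequality and Lemma 5 give $\mathbb EZ\le C\bar\sigma$. □

**Lemma 7.** *Let $\bar\tau=K^{-1}\sum_k\hat\tau_k$. There is a random variable $Y\ge0$ with $\mathbb EY\le C\bar\sigma$ such that, if the stage is unsuccessful,*

$$\varepsilon\le C\big[\ell^{3/2}M\rho_K^3/K^2+\ell\bar\tau(\rho'_K)^2/K+Y\big].$$

*Proof.* Put

$$Y_k=|\langle g'_k-\nabla F(p_k)-g_k+\nabla F(y_k),v_k\rangle|,\qquad Y=K^{-1}\sum_kY_k.$$

Cauchy–Schwarz, (6) and Lemma 1(b) give $\mathbb EY\le C\bar\sigma$. By (3), a rejected step satisfies

$$\varepsilon/4<\tfrac M2\theta^2\|h_k\|^2\|v_k\|+\theta\hat\tau_k\|h_k\|'\|v_k\|'+Y_k.\tag{9}$$

Each of the following four conditions holds for fewer than $K/8$ indices:

$$\max\{\|h_k\|,\|v_k\|\}>40\sqrt\ell\rho_K,\qquad\max\{\|h_k\|',\|v_k\|'\}>40\sqrt\ell\rho'_K,\qquad\hat\tau_k>8\bar\tau,\qquad Y_k>8Y.$$

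For the first two, use (6) and Lemma 1 with $j=\lceil K/8\rceil$, noting that $8\cdot192\le40^2$. The last two follow from Markov's inequality. More than $K/2$ steps are rejected, so some rejected step satisfies none of the four conditions. Apply (9) to that step. □

## B.1 PROOF OF THEOREM 1

Let $Z_s$ be the variable of Lemma 6 for stage $s$. The initial error is at most $4\varepsilon_1$, and $2\varepsilon_s=4\varepsilon_{s+1}$. By induction, if stages $1,\dots,s$ are successful, the error after stage $s$ is at most $2\varepsilon_s+\sum_{j\le s}Z_j$. So if all stages are successful, the final error is at most $2^{-S}\Delta+\sum_jZ_j$.

Otherwise, let $s$ be the first unsuccessful stage. By Lemma 6, the final error is at most

$$4\varepsilon_s+\sum_{j\ge s}\varepsilon_j+\sum_jZ_j\le6\varepsilon_s+\sum_jZ_j.$$

Lemma 7 bounds $\varepsilon_s$. In both cases,

$$F(x)-F_*\le2^{-S}\Delta+C\ell^{3/2}\frac{M\rho_K^3}{K^2}+C\sum_{j\le S}\Big[\ell\bar\tau_j\frac{(\rho_K')^2}K+Y_j+Z_j\Big],\tag{10}$$

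where $\bar\tau_j$ and $Y_j$ now denote the variables of Lemma 7 for stage $j$. Taking expectations proves (4). □

## B.2 PROOF OF THEOREM 2

For $j=0,\dots,J-1$, put $\Delta_j=4^{-j}\Delta$ and $R_j=\sqrt{2\Delta_j/\mu}$. Run SN-MLR with $S=3$ and bound $\Delta_j$ on the box of radius $R_j$ around the current point.

If the current error is at most $\Delta_j$, this box contains a minimizer by (5). Its three movement scales are at most $R_j/\sqrt K$. By (10), the new error is at most

$$\Delta_j/8+C\ell^{3/2}MR_j^3K^{-7/2}+C\ell\tau R_j^2K^{-2}+Y,$$

where $Y\ge0$ has conditional mean at most $C\sigma R_j\sqrt{\ell\ln K/K}$. A choice

$$K=O\Big(1+\ell^{3/7}(MR_j/\mu)^{2/7}+\sqrt{\ell\tau/\mu}\Big)+\tilde O\big(J^2\sigma^2/(\mu\Delta_j)\big)$$

makes the two middle terms total at most $\Delta_j/16$, and makes the mean of $Y$ at most $\Delta_j/(160J)$. By Markov's inequality, the new error exceeds $\Delta_{j+1}$ with probability at most $1/(10J)$. Sum the failure probabilities and the iteration counts over $j$. □

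# C PROOFS FOR CN-MLR

**Lemma 8.** *The initialization stops with fewer than $N$ rows, which are independent, and with $\sum_iP^i\le5N$.*

*Proof.* Each update increases $\sum_iP^i$ by at most $4$. The chosen vectors satisfy $\langle\xi_j,h_k\rangle=0$ for $j<k$, and $\langle\xi_k,h_k\rangle>t$. So the rows are independent.

Suppose that $N$ updates occur. As in Lemma 5, $\sum_{k\le N}|A_ih_k|^2\le4\log_2(5m)\le12\ell$. By Lemma 2 and Markov's inequality, at least half of the cube $\omega\in[-1,1]^N$ satisfies $\|\sum_k\omega_kh_k\|_B\le9\ell$. The triangular matrix $(\langle\xi_j,h_k\rangle)$ has determinant at least $t^N$. Hence

$$\operatorname{vol}(\Xi B)\ge\tfrac12\big(2t/(9\ell)\big)^N\ge\big(t/(9\ell)\big)^N.$$

Put $r=t/(90\ell)$. Then $r<f_1$, because $t<\|h_1\|\le2f_1$. A ball of radius $r\sqrt N$ has volume at most $(5r)^N$, so covering $\Xi B$ requires at least $2^N$ such balls.

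On the other hand, $t^3=\varepsilon n^2/M\ge C_1^2\ell^3f_n^3$. So $c_0r>f_n$ when $C_1$ is large. Lemma 3 then gives $N\le C_0n\log_2(180\ell f_1/t)\le CnL$. This is false when $C_2$ is large. □

The next lemma extends Grünbaum's centroid inequality to our center. Its last step is the classical bound for distributions with log-concave tails.

**Lemma 9.** *Let $\mathcal Z(Q)>0$, $z=z(Q)$, $a\in\mathbb R^d$ and $Q_s=\{w\in Q:\langle a,w-z\rangle\ge s\}$. Then $\mathcal Z(Q_0)\ge\mathcal Z(Q)/e$.*

*Proof.* The function $(\alpha,s)\mapsto V_{Q_s}(\alpha)$ is jointly convex. By Prékopa's theorem, marginals of log-concave functions are log-concave, so $G(s)=\mathcal Z(Q_s)/\mathcal Z(Q)$ is log-concave. It is nonincreasing, equals $1$ for very negative $s$, and vanishes for large $s$. By compactness it is left-continuous. Thus $G(s)=\Pr(Y\ge s)$ for some bounded random variable $Y$.

Draw $\alpha$ with density $e^{-V_Q}/\mathcal Z(Q)$. If $z_Q(\alpha)\in Q_s$, then $V_{Q_s}(\alpha)=V_Q(\alpha)$. Hence $G(s)\ge\Pr(\langle a,z_Q(\alpha)-z\rangle\ge s)$, which gives $\mathbb EY\ge0$.

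We also have $\Pr(G(Y)\le r)\le r$ for $r\in[0,1]$. By Jensen's inequality,

$$\ln G(0)\ge\ln G(\mathbb EY)\ge\mathbb E\ln G(Y)\ge-1.\qquad\square$$

**Lemma 10.** *Each cut multiplies $\mathcal Z(Q)$ by at most $2/3$.*

*Proof.* Put $\hat g=\nabla F(y)+\theta\nabla^2F(y)h$. All vectors of $\mathcal K$, including $h$, have norm at most $t$. Since $\eta>\varepsilon/6$,

$$|\langle\nabla F(p)-\hat g,v\rangle|\le M\theta^2t^3/2=\varepsilon/32\le\eta/4\qquad(v\in\mathcal K).\tag{11}$$

Let $\mathcal K_0=\{v:\Xi v=0,\|v\|_P\le4\}$. The point $\Xi z$ is the mean of a density on $\Xi B$, so it lies in $\operatorname{int}\Xi B=\Xi(\operatorname{int}B)$. Hence $z+\ker\Xi$ meets $\operatorname{int}B$, and by convexity it does so arbitrarily close to $z$. The sum rule for normal cones therefore applies to step 2. It gives an outer normal $\nu$ to $B$ at $u$, possibly zero, such that $h$ minimizes $\langle\hat g+\nu,\cdot\rangle$ over $\mathcal K_0$.

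Set $a=\nabla F(p)+\nu$. By (11),

$$\langle a,v-h\rangle\ge-\eta/2\qquad(v\in\mathcal K).\tag{12}$$

Let $Q'$ be the set after the cut, and let $Q_0$ be as in Lemma 9. Take $w\in Q'$ and $w_0\in Q_0$ with $\Xi w=\Xi w_0=\alpha$. Then

$$\langle a,w-w_0-h\rangle=\langle a,w-u\rangle-\langle a,w_0-z\rangle\le-\eta.$$

By (12), $w-w_0\notin\mathcal K$, and so $\|w-w_0\|_P>4$. One of the two points is therefore at $P$-distance more than $2$ from $z_Q(\alpha)$. By the projection inequality, its squared $P$-norm is at least $V_Q(\alpha)+4$. Thus

$$e^{-V_{Q'}(\alpha)}+e^{-V_{Q_0}(\alpha)}\le(1+e^{-4})e^{-V_Q(\alpha)}.$$

This also holds when one of the two fibers is empty. Integrate, apply Lemma 9, and use $1+e^{-4}-e^{-1}<2/3$. □

## C.1 PROOF OF THEOREM 3(a)

Suppose a phase starts with error at most $6\eta$ and ends with error at least $3\eta$. Then it moves $x$ at most $3/\theta=12n$ times.

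Every $w\in x_*+(\eta/\Delta)(B-x_*)$ satisfies $F(w)\le F_*+\eta\le F(x)-2\eta$ throughout the phase. At a cut we have $F(p)>F(x)-\theta\eta$, so (7) gives $\langle\nabla F(p),u-w\rangle>\eta$. All these points therefore remain in $Q$. By Lemma 8,

$$\mathcal Z(Q)\ge e^{-5N}(\eta/\Delta)^N\operatorname{vol}(\Xi B),\qquad\text{while}\qquad\mathcal Z(B)\le\operatorname{vol}(\Xi B).$$

So the phase does not stop early, and by Lemma 10 it makes $O(NL)$ cuts. For large $C_3$, the moves and cuts together number fewer than the iterations of the phase. This is a contradiction.

By induction, each phase ends with error below $3\eta$. There are $O(L)$ phases, each with $O(NL)$ calls, and $N=O(\ell^{3/2}Ln(\varepsilon))$. □

# D PROOFS OF THE LOWER BOUNDS

We use a Tsallis-type smoothing of the maximum. For $y\in\mathbb R^N$ and $q=5+2\ln N$, let

$$\Phi(y)=\min_{t\in\mathbb R}\Big\{t+\frac1q\sum_k(y_k-t)_+^q\Big\}.$$

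**Lemma 11.** *The function $\Phi$ is convex, $C^3$ and $1$-Lipschitz in $\ell_\infty$, and $\max_ky_k-1\le\Phi(y)\le\max_ky_k$. Its second and third derivatives have $\ell_\infty$ multilinear norms at most $11q$ and $22q^2$. Near any $y$, the terms with $y_k<\max_jy_j-1$ can be deleted from the formula.*

*Proof.* Convexity is preserved by partial minimization. Put $a_k=(y_k-t)_+$. The minimizing $t$ is the unique solution of $\sum_ka_k^{q-1}=1$. It is $C^3$ in $y$ by the implicit function theorem, and $t\ge\max_ky_k-1$. This gives the lower bound on $\Phi$ and the deletion property. Taking $t=\max_ky_k$ gives the upper bound.

The derivative of $t$ along $h$ is $\bar h=\sum_ka_k^{q-2}h_k/\sum_ka_k^{q-2}$. Differentiating, and using $\sum_ka_k^{q-2}(h_k-\bar h)=0$, we find

$$D\Phi[h]=\sum_ka_k^{q-1}h_k,\qquad D^2\Phi[h,h']=(q-1)\sum_ka_k^{q-2}(h_k-\bar h)(h_k'-\bar h'),$$

$$D^3\Phi[h,h',h'']=(q-1)(q-2)\sum_ka_k^{q-3}(h_k-\bar h)(h'_k-\bar h')(h''_k-\bar h'').$$

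By Hölder's inequality, $\sum_ka_k^{q-2}\le\sum_ka_k^{q-3}\le N^{2/(q-1)}\le e$. The derivative bounds follow. □

**Lemma 12.** *If $N\ge96(T+1)$, then*

$$\mathcal E(T)\ge\frac{cMf_N^3}{N^2\ln^2N},\qquad\mathcal E'(T)\ge\frac{c\tau(f'_N)^2}{N\ln N},$$

*where $f'_N$ is the shattering margin of $\|\cdot\|'$. The first bound holds already for functions with $\max_BF-F_*\le Mf_1^3$.*

*Proof.* We may assume $f_N>0$. Take functionals $\xi_k$ shattered with margin $f_N$, and put $\delta=f_N/(4N)$. Assign to each triple $(k,\omega,j)\in[N]\times\{\pm1\}\times[N]$ the value $\omega\langle\xi_k,x\rangle/\delta-2j$.

Independently for each $k$, declare one of its $2N$ triples *true*, uniformly at random. Let $y_k(x)$ be its value, and set

$$F(x)=\beta\,\Phi(y(x)),\qquad\beta=M\delta^3/(22q^2).$$

By Lemma 11, the Hessian is $M$-Lipschitz, and $F$ varies by at most $2\beta f_1/\delta\le Mf_1^3$ on $B$. By shattering, $F_*\le-4N\beta$. So any point with $\max_ky_k\ge-2N$ has error at least $N\beta$.

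*Simulating the oracle.* Fix the random bits of the method, and treat its output as query number $T+1$. At each query, scan the triples in decreasing order of value. *Probe* a triple, meaning test whether it is true, unless it was probed earlier or the true triple for its $k$ has been found. After reaching the first true triple, continue through all values within $1$ of its value, and stop. By Lemma 11, this determines $F$ near the query.

Each probe succeeds with conditional probability at least $1/(2N)$. So reaching the first true triple takes at most $2N$ probes in expectation. At most $2N$ further probes follow, since values with the same $(k,\omega)$ differ by at least $2$. The total number $\Pi$ of probes thus satisfies $\mathbb E\Pi\le4N(T+1)\le N^2/24$. Hence $\Pr(\Pi\ge N^2/4)\le1/6$.

*The cost of a good output.* After the method stops, continue probing until all true triples are found. Let $n_k$ be the number of probes spent on $k$. The $r$th such probe succeeds with conditional probability $1/(2N-r+1)$, so $n_k$ is uniform on $[2N]$. Therefore $\mathbb E[N-\min(n_k,N)]\le N/4$, and Markov's inequality gives

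$$\Pr\Big(\sum_k\min(n_k,N)\le N^2/4\Big)\le1/3.$$

Suppose the output $x$ has $\max_ky_k(x)<-2N$. For each $k$, choose $\omega$ with $\omega\langle\xi_k,x\rangle\ge0$. The last scan passed all $N$ triples with this $k$ and $\omega$. So either the true triple for $k$ was found, or $k$ received at least $N$ probes. Thus $\Pi\ge\sum_k\min(n_k,N)$, an event of probability at most $1/6+1/3$.

The expected error is therefore at least $N\beta/2$. For $\mathcal E'$, use the norm $\|\cdot\|'$ and $\beta=\tau\delta^2/(11q)$. □

**Lemma 13.** *$\mathcal E(1)\ge cMf_1^3$ and $\mathcal E'(1)\ge c\tau(f_1')^2$.*

*Proof.* Choose $\xi$ with $\|\xi\|_*=1$ and $\max_B\langle\xi,x\rangle=f_1$. Fix a smooth odd $\psi$ supported in $[-\frac14,\frac14]$, with $|\psi''|\le2$ and $\psi'(0)\ne0$. For independent uniform signs $\omega,\omega'$, put

$$t=\langle\xi,x\rangle/f_1-\omega/2,\qquad F(x)=cMf_1^3\big(t^2+\omega'\psi(t)\big).$$

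For small $c$, this is convex with $M$-Lipschitz Hessian, and $F_*\le-c'Mf_1^3$. With probability at least $1/2$ over $\omega$, the query has $|t|>1/4$. The answer then does not depend on $\omega'$, so $F$ has nonnegative conditional mean at the output. The second bound is proved in the same way. □

## D.1 PROOF OF THEOREM 3(b)

Let $n=n(\varepsilon)$, and suppose $T+1\le cn/\ln(2n)$ for a small $c$. Then $N=96(T+1)\le n-1$, so $Mf_N^3\ge Mf_{n-1}^3>\varepsilon(n-1)^2$. By Lemma 12, the worst-case expected error is at least $c'\varepsilon n^2/(N\ln N)^2$. This exceeds $\varepsilon$ when $c$ is small. □

## D.2 PROOF OF THEOREM 4

By Lemma 4,

$$\frac{M\rho_K^3}{K^2}\le C\ell^{3/2}\ln^{9/2}(2K)\max_{n\le K}\Big(\frac nK\Big)^{7/2}\frac{Mf_n^3}{n^2}.$$

For $n\ge192$, apply Lemma 12 with $N=n$ and $T=\lfloor n/96\rfloor-1\ge n/288$. For $n<192$, apply Lemma 13. This proves the first inequality. The second follows in the same way, by squaring Lemma 4.

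For the third, take functionals attaining $W_K$ for the norm $\|\cdot\|''$. Repeat each eight times to obtain $\xi_1,\dots,\xi_{8K}$. With independent uniform signs, let

$$F(x)=\frac\sigma{16K}\sum_{k\le8K}\omega_k\langle\xi_k,x\rangle.$$

The oracle returns $\sigma\omega_k\xi_k/2$ for a uniformly random $k$, which satisfies Assumption 1(a).

A sum of eight signs has mean absolute value at least $2$. By Jensen's inequality, $\mathbb EF_*\le-2\sigma W_K/(16K)$. Even if it is told the sampled indices, a method sees at most $K$ signs, and the others have conditional mean zero. So its output satisfies $\mathbb EF(x)\ge-\sigma W_K/(16K)$. By Lemma 4,

$$\mathcal E''(K)\ge\frac{\sigma W_K}{16K}\ge\frac{\sigma\rho''_K}{16\sqrt{6\ell}}.\qquad\square$$

## D.3 PROOF OF THEOREM 5

Let $N=\lfloor(d/257)^{1/4}\rfloor$, $d'=d-N\ge256N^4$ and $\delta=(Nd')^{-1/2}$. Let $a\in\mathbb R^d$ have its first $N$ entries equal to $\delta$ and the others equal to $1/d'$. Define

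$$F(x)=\Phi\Big(0,\ 6-8\langle a,x\rangle,\ \frac{x_1}{\sqrt N}-2,\ \frac{x_2}{\sqrt N}-4,\ \dots,\ \frac{x_N}{\sqrt N}-2N\Big),$$

where $\Phi$ has $N+2$ arguments.

Consider the point whose first $N$ entries are $0$ and whose other entries are $1$. There, every argument but the first is at most $-2$. So $F$ is locally constant, the point is a minimizer, and $F_*\in[-1,0]$. Also $F(0)\le6$.

Give weight $1/(2N)$ to each of the first $N$ coordinates and weight $1/(2d')$ to the others. In this weighted $\ell_2$ norm, every argument of $\Phi$ is $16$-Lipschitz. Hence $M=O(\ln^2d)$ by Lemma 11. Theorem 1 with $\Delta=7$, $S=4$ and $K=\lceil C\ln d\rceil$ proves (b).

For (a), let $V_t=\operatorname{span}\{a,e_1,\dots,e_{t-1}\}$. We claim that the $t$th generated point lies in $V_t$ for $t\le N$. The first point does not depend on $F$, so equivariance forces it to be $0$.

Suppose the first $t$ points lie in $V_t$. Each has $x_t=\dots=x_N$. By Lemma 11, near each of them $F$ depends only on the projection onto $V_{t+1}$. Let $O$ be the identity on $V_{t+1}$ and minus the identity on its orthogonal complement. Then $F\circ O$ and $F$ agree near the first $t$ points, so they produce the same next point. By equivariance, that point is fixed by $O$. It therefore lies in $V_{t+1}$, which proves the claim.

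Finally, suppose $x\in V_N$ has error below $1$. Then every argument of $\Phi$ is below $2$. So $\langle a,x\rangle>1/2$, and $x_j<4N^{3/2}$ for $j\le N$. But the last $d'$ entries of $x$ all equal $x_N/(\delta d')$. Therefore

$$\langle a,x\rangle=\delta\sum_{j\le N}x_j+\frac{x_N}{\delta d'}<\frac{8N^2}{\sqrt{d'}}\le\frac12,$$

a contradiction. □
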